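# A Sharp Floor for Directional Collapse in Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Luthra, Yang and Galanti explain few-shot transfer in self-supervised contrastive learning (CL) in two steps. With $C$ classes, the CL loss is within $O(1/C)$ of a supervised loss whose minimizers collapse. The $C$-way error is then bounded by an expression whose leading term is a multiple of $S=(C-1)\tilde V$, where $\tilde V$ is the average directional class-distance-normalized variance (CDNV). We determine how far this explanation can be pushed in the unconstrained features model.

At every global minimizer of the population CL loss, every balanced labeling satisfies $S\ge\pi^2/36-o(1)$, and parallel slabs attain this constant. The sharpest published form of the leading term is $4S$. Since $\pi^2/9>1$, it is vacuous at the contrastive optimum for all large $C$, whatever the labels are.

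We also determine the excess loss needed to go below this floor in dimension $d$. Bounded ordinary CDNV costs $\Theta(1/C)$, so no supervised loss with collapsed minimizers approximates CL at a better rate. Exact directional collapse costs $d^{-(1+o(1))\log C}$. Reaching any fixed positive level of $S$ below the floor costs only $d^{-\Theta(\min\{C^2,\,C\sqrt d\})}$.

## 1 Introduction

Contrastive representations often support accurate classification from a few labels, although their classes are far from collapsed. Luthra, Yang and Galanti [1] proposed a geometric account. They compare the decoupled contrastive loss (DCL) with a negatives-only supervised contrastive loss (NSCL), and show that the two differ by $O(1/C)$. They prove that NSCL minimizers exhibit neural collapse. Finally, they bound the few-shot error in terms of *directional CDNV*, which counts only the variance along the line joining two class means.

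They leave open whether minimizing DCL itself produces this weaker form of collapse. The loss does not see the labels, so it cannot do so for every labeling. The substantive question concerns the most favorable one.

> **How small can directional CDNV be at a minimizer of the contrastive loss, and how much loss must be given up to make it smaller?**

**Contributions.** We answer both questions as $C\to\infty$, for $C$ at most polynomial in the embedding dimension $d$.

- **Optimality of the $1/C$ duality.** Every supervised loss that has a minimizer with bounded CDNV differs from DCL by $\Omega(1/C)$ (Prop. 1). NSCL is therefore rate-optimal among all such losses.
- **A sharp floor at the optimum.** Our main result, Thm. 1, shows that the least value of $(C-1)\tilde V$ over all DCL minimizers and all balanced labelings tends to $\pi^2/36$. Nothing is assumed about the shapes of the classes. Consequently, the $C$-way bounds of [1], and the large-shot limit of their sharpening in [2], exceed one at every minimizer (Cor. 1).
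- **The price of going below the floor.** Thm. 2 gives upper and lower bounds on the excess loss of directionally collapsed representations. For every fixed positive level below the floor, the exponents match up to a constant factor. For exact collapse, they match asymptotically.

## 2 Related Work

**Supervised views of CL and directional collapse.** The closest works are [1] and its sequel [2]. The latter obtains a few-shot bound with leading coefficient $4$ and shows that this coefficient is optimal for a pair of classes. In [3], the DCL–NSCL comparison is extended to training trajectories. In [4], the directional CDNV of a binary task under whitening is expressed through the recoverability of its label. Whitening alone permits exact directional collapse. Our floor comes from the higher moments that the contrastive loss also constrains.

**Uniformity and clustering.** Wang and Isola [5] identified aligned, uniformly distributed embeddings as the minimizers of the population loss. LeJEPA [7] targets the Gaussian analogue. Zhao et al. [6] bound the excess uniformity loss above by a squared kernel discrepancy, and give a converse for densities close to uniform. Our Lemma 1 gives a converse for all measures. A tension between isotropy and clustering is discussed in [8]. Saunshi et al. [9] show that the loss value cannot determine performance on a *given* task, whereas our lower bounds apply to all balanced labelings at once.

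**Moment matching.** Our constructions are spherical versions of the "parallel pancakes" of [10]. Equal-weight pancakes matching $\Omega(\log C)$ Gaussian moments appear in [11]. Thm. 2(a) follows established lines: its construction uses Kane's design theorem [12], and its lower bound is a robust form of Bernstein's extreme-node argument (see [13]). Thm. 1 needs a different method, because its classes have positive thickness and arbitrary orientation. One step is a multiscale flatness argument in the spirit of Jones [14].

## 3 Theoretical Analysis

**Setup.** We study the unit-norm embeddings that enter the loss. For a representation $f$ and $C$ equally likely classes, let $\nu_i$ be the law on $\mathbb S^{d-1}$ of the embedding of an augmented sample from class $i$. The classes may overlap. Put $\nu=\frac1C\sum_i\nu_i$. The population DCL loss is

$$\mathcal L(f)=-\beta\,\mathbb E\langle z,z^+\rangle+\mathbb E_{z\sim\nu}\log\mathbb E_{z'\sim\nu}e^{\beta\langle z,z'\rangle},$$

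where $z,z^+$ are two views of one sample and $\beta>0$ is fixed. The $N$-sample loss of [1] is this functional with $\beta=1$, evaluated on the empirical law, up to an additive constant and an error $O(1/N)$.

Let $\sigma$ be the uniform law on the sphere and $\kappa=\int e^{\beta z_1}d\sigma$. The minimum is $\mathcal L^*=-\beta+\log\kappa$, attained exactly when $z=z^+$ and $\nu=\sigma$ ([5]; see also Lemma 1). As in [1], we use the unconstrained features model: any laws $\nu_1,\dots,\nu_C$ can be realized, with $z=z^+$.

Let $\mu_i,\Sigma_i$ be the mean and covariance of class $i$, and let $d_{ij}=\|\mu_i-\mu_j\|$. Define

$$V_f=\operatorname*{Avg}_{i\ne j}\frac{\operatorname{tr}\Sigma_i}{d_{ij}^2},\qquad \tilde V_{ij}=\frac{(\mu_j-\mu_i)^\top\Sigma_i(\mu_j-\mu_i)}{d_{ij}^4},\qquad S_f=\frac1C\sum_i\sum_{j\ne i}\tilde V_{ij}.$$

The ratios are $+\infty$ if $d_{ij}=0$. In the notation of [1], $S_f=(C-1)\tilde V_f$.

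Throughout, $C\to\infty$ and $C\le d^A$ for a fixed $A>0$. There is no upper bound on $d$. We write

$$L=\log C,\qquad T=\min\{C^2,\;C\sqrt d\}.$$

The constants $c,K>0$ may change from line to line. They depend only on $\beta$, $A$ and parameters declared fixed.

### 3.1 How Close Can a Supervised Loss Be?

Call the infimum of $\mathcal L(f)-\mathcal L^*$ over representations with a given property the *price* of that property. Suppose that a supervised loss satisfies

$$\mathcal L^{\rm sup}\le\mathcal L\le\mathcal L^{\rm sup}+\eta,\tag{1}$$

as NSCL does with $\eta=O(1/C)$. Every minimizer of $\mathcal L^{\rm sup}$ then has $\mathcal L\le\mathcal L^*+\eta$. So $\eta$ is at least the price of any property that such a minimizer has.

**Proposition 1.** *For every fixed $V\ge0$, the price of $V_f\le V$ is $\Theta(1/C)$.*

A better rate in (1) is therefore possible only if one gives up bounded CDNV. This leads to directional collapse.

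### 3.2 Directional CDNV at the Contrastive Optimum

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a constant $B$ such that, for all sufficiently large $C$ and all class laws $\nu_1,\dots,\nu_C$,*

$$\mathcal L(f)-\mathcal L^*\le d^{-BT}\quad\Longrightarrow\quad S_f\ge\frac{\pi^2}{36}-\varepsilon .$$

*The same conclusion holds if the mixture of the classes is a standard Gaussian, in any dimension. Conversely, cutting $\sigma$ into $C$ parallel slabs of equal mass gives a global minimizer with $S_f\to\pi^2/36$.*

The constant has a simple origin. A thin slab of width $h$ has variance about $h^2/12$, and has two neighbors at distance about $kh$ for each $k\ge1$. Hence $S_f\approx 2\sum_k\frac1{12k^2}=\frac{\pi^2}{36}$. The work lies in excluding every other arrangement in high dimension. We show that bounded $S_f$ forces almost all class means to lie near a plane, and then near a single line.

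The $C$-way error bounds in Prop. 1 and Cor. 1 of [1] are at least $8S_f$ and $4S_f$, respectively. The bound of [2] tends to $4S_f$ as the number of shots grows. Since $\pi^2/9>1.09$, we obtain the following.

**Corollary 1.** *For all sufficiently large $C$, every global minimizer of $\mathcal L$ and every balanced labeling satisfy $4S_f>1.09$. The same holds on the training set for global minimizers of the $N$-sample DCL loss, once $N$ is large enough in terms of $C$ and $d$.*

The second statement follows because $N$ independent uniform points have expected excess loss $O(1/N)$, by Lemma 1.

The corollary limits the bound and not the classifier. For $d\ge C-1$, label the sphere by the nearest vertex of a regular simplex. The class means are a common positive multiple of the vertices, so the nearest-class-center rule with exact means makes no errors.

### 3.3 The Price of Directional Collapse

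Write the price of $S_f\le\delta$ as $P(\delta)=d^{-\alpha(\delta)}$.

**Theorem 2.** *Fix $\varepsilon>0$. There are constants $c,K,B>0$ such that the following hold for all sufficiently large $C$.*

*(a) If $0\le\delta=o(\log^{-3}C)$, then $\alpha(\delta)=(1+o(1))\log C$.*

*(b) If $K\log^{-2}C\le\delta\le\pi^2/36-\varepsilon$, then $c\,\delta^{16}\,T\le\alpha(\delta)\le BT$.*

*(c) If $\delta\ge\pi^2/36+\varepsilon$, then $P(\delta)=0$.*

Part (b) shows that the tolerance $d^{-BT}$ in Thm. 1 is optimal up to the value of $B$. Parts (a) and (b) reveal a second transition. While $\delta$ changes by a polylogarithmic factor, the exponent jumps from logarithmic to polynomial in $C$. The cause is the few outermost classes. Collapsing them distorts the tail of $\nu$, which low-degree moments detect. Collapsing the inner classes leaves far more moments unchanged.

These prices also give the best possible gap in (1) for losses that enforce directional collapse. The lower bound was noted in Sec. 3.1. Conversely, if $\delta>0$ and $\eta>2P(\delta/2)$, then

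$$\mathcal L^{\rm sup}=\mathcal L-\eta\,(1-S_f/\delta)_+$$

satisfies (1) and has infimum below $\mathcal L^*$. Every $f$ with $\mathcal L^{\rm sup}(f)<\mathcal L^*$ has $S_f<\delta$. Thus, for fixed $0<\delta<\pi^2/36$, the gap $1/C$ can be improved to $d^{-\Theta(T)}$ and no further.

## 4 Discussion, Limitations, and Future Work

With unconstrained features, the population contrastive loss excludes the amount of directional collapse that the $C$-way bounds need. It does so by an extremely small margin. If trained networks go below the floor, the explanation must involve something besides this optimum, such as the architecture, overlapping augmentations, finite data or the optimizer.

Our results concern normalized embeddings, fixed temperature, and all $C$ classes at once. They do not conflict with the informative two-way bounds reported in [1], and they say nothing about features before the projection head. Large $N$ is also necessary. If $N\le d+1$, then Thm. 2 of [1], applied with one sample per class, shows that the DCL minimizer is a regular simplex. Every balanced labeling then has $S_f=0$ on the training set.

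The cheap representations in Thm. 2 have unbounded CDNV, as Prop. 1 requires, so the bounds of [1] need many shots for them. We have not located the transition between $\log^{-3}C$ and $\log^{-2}C$, optimized the power $\delta^{16}$, or determined the floor for small $C$.

## References

[1] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411.

[2] A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530.

[3] A. Luthra, P. Mishra, T. Galanti. On the alignment between supervised and self-supervised contrastive learning. arXiv:2510.08852.

[4] A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393.

[5] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

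[6] R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

[7] R. Balestriero, Y. LeCun. LeJEPA: provable and scalable self-supervised learning without the heuristics. Preprint, 2025.

[8] T. Mickus, S.-A. Grönroos, J. Attieh. Isotropy, clusters, and classifiers. arXiv:2402.03191.

[9] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

[10] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[11] I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. ICML, 2025.

[12] D. Kane. Small designs for path connected spaces and path connected homogeneous spaces. arXiv:1112.4900.

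[13] R. Peled. Simple universal bounds for Chebyshev-type quadratures. arXiv:0903.4625.

[14] P. Jones. Rectifiable sets and the traveling salesman problem. Invent. Math., 1990.

[15] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. Entropy, 2016.

[16] G. Szegő. *Orthogonal Polynomials*. AMS, 4th ed., 1975.

## Appendix A: Preliminaries and Proof of Prop. 1

Define

$$\mathcal U(\nu)=\mathbb E_{z\sim\nu}\log\mathbb E_{z'\sim\nu}e^{\beta\langle z,z'\rangle}-\log\kappa.$$

Then $\mathcal L-\mathcal L^*\ge\mathcal U(\nu)$, with equality when $z=z^+$. All prices are therefore infima of $\mathcal U$. Also define

$$\mathcal M(\nu)=\iint e^{\beta\langle z,z'\rangle}d\nu\,d\nu-\kappa=\sum_{k\ge1}\frac{\beta^k}{k!}\Big\|\int z^{\otimes k}\,d(\nu-\sigma)\Big\|^2.\tag{2}$$

**Lemma 1.** *Every probability measure $\nu$ on the sphere satisfies $c\,\mathcal M(\nu)\le\mathcal U(\nu)\le\mathcal M(\nu)$.*

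*Proof.* Jensen's inequality gives $\mathcal U\le\log(1+\mathcal M/\kappa)\le\mathcal M$, as in [6].

For the converse we reweight by the inverse potential, a quantity familiar from the theory of diversity [15]. Let $k(z,z')=e^{\beta\langle z,z'\rangle}/\kappa$. For a signed measure $\lambda$ of total mass $a$, put

$$\|\lambda\|^2=\iint(k-1)\,d\lambda\,d\lambda=\iint k\,d(\lambda-a\sigma)\,d(\lambda-a\sigma)\ge0.$$

This defines a seminorm, and $\|\nu\|^2=\mathcal M/\kappa$. Let $g(z)=1/\int k(z,z')\,d\nu(z')$ and $W=\int g\,d\nu$. By Jensen's inequality, $\mathcal U\ge-\log W$. Expanding the square gives

$$D:=\tfrac12\iint k(z,z')\,(g(z)-g(z'))^2\,d\nu\,d\nu=W-W^2-\|g\nu\|^2.$$

Moreover, $\|(g-W)\nu\|^2\le(\max k)\operatorname{Var}_\nu g\le e^{2\beta}D$. Hence

$$W^2\|\nu\|^2\le\big(\|g\nu\|+e^\beta\sqrt D\big)^2\le(1+e^{2\beta})\,W(1-W).$$

Thus $1/W\ge1+\mathcal M/(\kappa(1+e^{2\beta}))$. The claim follows since $\kappa,\mathcal M\le e^\beta$. ∎

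*Proof of Prop. 1.* Collapse the classes to $C$ independent uniform points. Then $V_f=0$ and $\mathbb E\mathcal M\le e^\beta/C$, which gives the upper bound.

Conversely, suppose $V_f\le V$ and let $s=\frac1C\sum_i\|\mu_i\|^2$. If $s\le1/4$, at least half of the classes have $\|\mu_i\|^2\le2s$. Each pair of these has CDNV at least $1/(16s)$. So in all cases $s\ge c$. Fix an even $k>2A$. Keeping only same-class pairs and using Jensen's inequality,

$$\Big\|\int z^{\otimes k}d(\nu-\sigma)\Big\|^2=\mathbb E_{\nu\otimes\nu}\langle z,z'\rangle^k-\mathbb E_\sigma z_1^k\ge\frac{s^k}C-\Big(\frac kd\Big)^{k/2}\ge\frac cC.$$

Now apply (2) and Lemma 1. ∎

**Rescaling.** From here on, means and covariances refer to $X=\sqrt d\,z$. This does not change $\tilde V_{ij}$. Under $\sigma$, each coordinate of $X$ has density $w(x)\propto(1-x^2/d)_+^{(d-3)/2}$. Let $\varphi$ be the standard Gaussian density. We use these standard facts:

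- $w$ is even and log-concave, and $w=(1+o(1))\varphi$ uniformly on $|x|\le d^{1/5}$.
- $\int x^tw\le\min\{t,d\}^{t/2}$ for even $t$, and $\int_x^\infty w\le e^{-x^2/2}$ for $x\ge0$.
- Under $\sigma$, marginals of $X$ of dimension at most three have density at most $K$.

The *zonal lift* of a law on $[-\sqrt d,\sqrt d]$ gives $X_1$ that law and orients the remaining coordinates uniformly. If all classes are zonal lifts, their means lie on the first axis, so $\tilde V_{ij}$ can be computed in one dimension.

**Lemma 2.** *(i) For every unit vector $u$ and every $k\ge1$,*

$$\Big|\mathbb E_\nu\langle X,u\rangle^k-\int x^kw\Big|^2\le K\,k!\,(d/\beta)^k\,\mathcal U(\nu).$$

*(ii) Let $t\ge4$ be even. If $\nu$ is the zonal lift of a law with the same first $t$ moments as $w$, then $\mathcal U(\nu)\le(K/d)^t$.*

*Proof.* For (i), pair the $k$-th tensor in (2) with $u^{\otimes k}$ and use Lemma 1.

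For (ii), average the kernel over the orientations, given $z_1=x$ and $z_1'=y$. The result is

$$\mathbb E\exp\Big(\beta xy+\beta\sqrt{(1-x^2)(1-y^2)}\;\zeta\Big),$$

where $\zeta\in[-1,1]$ is a symmetric random variable. By symmetry this is an entire function $\sum c_{jk}x^jy^k$. Its modulus is at most $e^{\beta(2t+1)}$ for complex $|x|,|y|\le\sqrt t$. Cauchy's estimate gives $|c_{jk}|\le e^{\beta(2t+1)}t^{-(j+k)/2}$.

Let $m_j=\int z_1^j\,d(\nu-\sigma)$. Then $m_j=0$ for $j\le t$. For $j>t$, we have $|m_j|\le2\mathbb E_\sigma z_1^t\le2(t/d)^{t/2}$. Therefore $\mathcal M=\sum c_{jk}m_jm_k\le4e^{\beta(2t+1)}d^{-t}$. ∎

## Appendix B: Proof of the Lower Bound in Thm. 1

Suppose the claim fails. Then there is a sequence of examples with $C\to\infty$, $S_f\le\pi^2/36-\varepsilon$, and $\mathcal U(\nu)\le d^{-B_CT}$ with $B_C\to\infty$.

### B.1 Classes cannot be too thin

Choose $\omega\to\infty$ with $\omega\le C$ and $\omega^2=o(B_C)$. Put $\Lambda=\omega C$ and $t=2\lceil15\omega^2T\rceil$. Then $t\ge2e\Lambda\sqrt{\min\{t,d\}}$, so

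$$\frac{\Lambda^t}{t!}\int x^tw\le2^{-t}.$$

Expand $e^{\mathrm i\langle\xi,X\rangle}$ to degree $t-1$, with remainder at most $\langle\xi,X\rangle^t/t!$. Since $\Lambda,t\le d^{O(1)}$, Lemma 2(i) shows that for $\|\xi\|\le\Lambda$ the moment errors contribute at most $d^{O(t)}\sqrt{\mathcal U}\le2^{-t}$. Every error term contains a positive power of $\|\xi\|$. Hence

$$\big|\mathbb E_\nu e^{\mathrm i\langle\xi,X\rangle}-\mathbb E_\sigma e^{\mathrm i\langle\xi,X\rangle}\big|\le3\cdot2^{-t}\,\|\xi\|/\Lambda\qquad(\|\xi\|\le\Lambda).\tag{3}$$

We obtain three properties of $\nu$, uniformly over directions and intervals.

**(P1)** For unit $u$, $\mathbb E\langle X,u\rangle^2\le2$ and $\mathbb E\langle X,u\rangle^{20}\le K$. This follows from Lemma 2(i). In particular, $\|\mu_i\|\le KC^{1/20}$ for every $i$.

**(P2)** If $J$ is an interval centered at $y$ with $|J|\le C^{-1/2}$, then

$$\Pr(\langle X,u\rangle\in J)\le|J|\,(\varphi(y)+o(1))+o(1/C).$$

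Indeed, Esseen's smoothing inequality bounds the difference of the two distribution functions by $\frac1\pi\int_{-\Lambda}^\Lambda|\Delta(s)/s|\,ds+24\max w/(\pi\Lambda)$, where $\Delta$ is the difference of the characteristic functions. By (3), this is $o(1/C)$.

**(P3)** Consider a box in $r\le3$ orthonormal directions, with half-widths $h_1,\dots,h_r\ge1/C$. Its probability is at most $K\prod_k h_k+o(1/C)$. To see this, bound its indicator by $K\prod_k\operatorname{sinc}^2((x_k-y_k)/h_k)$, where $y$ is its center. This product is an average of unit-modulus exponentials with frequencies of norm at most $2\sqrt3\,C$. So (3) applies, and the expectation of the product under $\sigma$ is at most $K\prod_k h_k$.

The rest of the proof uses only (P1)–(P3). They also hold for a standard Gaussian, after appending independent coordinates if $d<3$. This covers the Gaussian statement.

Let $s_{i1}^2\le s_{i2}^2\le s_{i3}^2$ be the three smallest eigenvalues of $\Sigma_i$. Let $v_i$ be a unit eigenvector for $s_{i1}^2$, and put $y_i=\langle\mu_i,v_i\rangle$. Since $\nu_i\le C\nu$, (P2) gives, for $2r\le C^{-1/2}$,

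$$\Pr_{\nu_i}\big(|\langle X,v_i\rangle-y_i|>r\big)\ge1-2rC(\varphi(y_i)+o(1))-o(1).$$

Integrating against $2r\,dr$ yields

$$s_{i1}\ge\frac cC\ \text{ for all }i,\qquad s_{i1}^2\ge\frac{1-o(1)}{12C^2\varphi(y_i)^2}\ \text{ uniformly for bounded }y_i.\tag{4}$$

By Chebyshev's inequality, the box around $\mu_i$ with half-widths $\max\{3s_{ik},1/C\}\le Ks_{ik}$ along the first two or three eigenvectors contains at least $2/3$ of class $i$. So (P3) gives $s_{i1}s_{i2}\ge c/C$ and $s_{i1}s_{i2}s_{i3}\ge c/C$. We record

$$s_{i1}s_{i2}\ge c/C,\qquad s_{i3}\ge cC^{-1/3}.\tag{5}$$

Let $\ell_i$ be the line through $\mu_i$ in direction $v_i$. Let $\Pi_i$ be the plane through $\mu_i$ along the first two eigenvectors. Define

$$S_i=\sum_{j\ne i}\tilde V_{ij},\qquad a_i=\sum_{j\ne i}\frac1{d_{ij}^2},\qquad b_i=\sum_{j\ne i}\frac{\operatorname{dist}(\mu_j,\ell_i)^2}{d_{ij}^4}.$$

The spectral decomposition of $\Sigma_i$ shows that

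$$S_i\ge s_{i1}^2a_i,\qquad S_i\ge s_{i2}^2b_i,\qquad S_i\ge s_{i3}^2\sum_{j\ne i}\frac{\operatorname{dist}(\mu_j,\Pi_i)^2}{d_{ij}^4}.\tag{6}$$

Multiplying the first two inequalities and using (5), we get

$$a_ib_i\le KC^2S_i^2.\tag{7}$$

### B.2 The class means lie along a line

Draw $i$ uniformly from $[C]$. Call a quantity $q_i$ *tight* if, for every $\eta>0$, some constant bounds it for all but $\eta C$ indices once $C$ is large. Since $S_i$ has average $S_f<1$, it is tight. We identify indices with their means.

**Step 1: a plane.** Choose $i_0$ with $S_{i_0}\le1$ and put $\Pi=\Pi_{i_0}$. By (P1), (5) and (6),

$$\sum_j\operatorname{dist}(\mu_j,\Pi)^2\le KC^{1/5}C^{2/3}.$$

So all but $O(C^{29/30})$ means lie within $C^{-1/20}$ of $\Pi$. Let $p$ be the point of $\Pi$ nearest the origin. The two coordinates of $\mu_i$ parallel to $\Pi$ have mean square at most $2$, by (P1). Hence $\|\mu_i-p\|$ is tight.

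**Step 2: $a_i/C\to\infty$ in probability.** Otherwise, along a subsequence, there is a set $H$ of at least $cC$ means with $a_i\le KC$, $\|\mu_i-p\|\le K$ and $\operatorname{dist}(\mu_i,\Pi)\le C^{-1/20}$.

For each dyadic $r\in[C^{-1/20},1]$, partition $H$ into at most $K/r^2$ sets of diameter at most $4r$. By Cauchy–Schwarz, at least $cC^2r^2$ ordered pairs of distinct points of $H$ are within distance $4r$. Since $d_{ij}^{-2}\ge c\sum_{r\text{ dyadic}}r^{-2}\mathbf 1[d_{ij}\le4r]$, summing over scales gives

$$\sum_{i\in H}a_i\ge cC^2\log C.$$

This contradicts $a_i\le KC$. By (7), it follows that $b_i/C\to0$ in probability.

**Step 3: $C\min_{j\ne i}d_{ij}$ is tight.** Otherwise, along a subsequence, there is a set $H$ of at least $cC$ means with the following properties:

- its diameter is at most a constant $R$;
- its pairwise distances exceed $4r_0$, where $Cr_0\to\infty$;
- $b_i\le\gamma C$ on $H$, where $\gamma\to0$.

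Among pairs $(H',r)$ with $H'\subseteq H$, $r\in[r_0,R]$ and $\operatorname{diam}H'\le r$, choose one that maximizes

$$\frac{|H'|}{r\exp(r^{1/3})}.$$

Comparison with $(H,R)$ gives $n:=|H'|\ge c_1Cr$ for a constant $c_1>0$. Hence $n\ge2$, and so $r>4r_0$.

Fix $i\in H'$ and put $\theta=(\gamma r/c_1)^{1/3}$. Then

$$\sum_{j\in H'}\operatorname{dist}(\mu_j,\ell_i)^2\le\gamma Cr^4\le\theta^3nr^2.$$

So at most $\theta n$ points of $H'$ are farther than $\theta r$ from $\ell_i$. The others project into a segment of $\ell_i$ of length $r$. Bisect this segment. One half corresponds to at least $(1-\theta)n/2$ points, whose diameter is at most $r'=(1+4\theta)r/2$.

For large $C$ we have $r'\in[r_0,0.6r]$. Maximality therefore gives

$$\exp\big((1-0.6^{1/3})\,r^{1/3}\big)\le\frac{1+4\theta}{1-\theta}.$$

This is impossible because $\theta=o(r^{1/3})$, which proves the claim. It follows that $C^2/a_i$ is tight, and (7) shows that $b_i$ is tight.

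**Step 4: a common direction.** Fix $\eta\in(0,1/10)$. Choose $H$ with $|H|\ge(1-\eta)C$ on which $S_i$, $b_i$ and $\|\mu_i-p\|$ are at most $K$. For distinct $i,j\in H$, (4), (6) and the definition of $b_i$ give

$$d_{ij}\ge c/C,\qquad\sin\angle(\mu_j-\mu_i,\ell_i)\le Kd_{ij}.\tag{8}$$

Every subset of $H$ with at least $C/2$ points has diameter $D\ge c$. Indeed, fix a point $i$ in it. For every other point $j$ in it, both $\ell_i$ and $\ell_j$ make an angle $O(D)$ with $\mu_j-\mu_i$. Hence every chord of the subset makes an angle $O(D)$ with $\ell_i$. If $D$ is below a small constant, the projections onto $\ell_i$ are therefore $c/C$-separated, which forces $D\ge c$.

For $i\in H$ we have $\sum_{j\in H}\operatorname{dist}(\mu_j,\ell_i)^2\le K$. Thus $\ell_i$ passes within $C^{-1/4}$ of all but $O(\sqrt C)$ points of $H$. Any two such lines pass this close to two common points at distance at least $c$. So the angle between them is $O(C^{-1/4})$.

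Fix one of these lines, $\ell$, with unit direction $u$, and put $x_i=\langle\mu_i,u\rangle$. After choosing the signs of the $v_i$, (P1) gives $|x_i-y_i|\le KC^{1/20-1/4}=o(1)$ on $H$.

Remove from $H$ the points farther than $C^{-1/4}$ from $\ell$, and those with $x_i^2>2/\eta$. By (P1), at least $(1-2\eta-o(1))C$ points remain. For these points, $|x_i-x_j|=o(1)$ implies $d_{ij}=o(1)$, and then (8) gives

$$d_{ij}=(1+o(1))\,|x_i-x_j|.\tag{9}$$

### B.3 The sharp constant

For $i\in H$, let $q_i=\int_{-\infty}^{x_i}\varphi$. These numbers are distinct by (9). Suppose $0<|q_i-q_j|\le C^{-1/2}$. Since the $x_i$ are bounded, we have $|x_i-x_j|=o(1)$ and

$$|q_i-q_j|=(1+o(1))\,\varphi(x_i)\,|x_i-x_j|.$$

Combining (4) and (9), we obtain, uniformly over such pairs,

$$\tilde V_{ij}\ge\frac{s_{i1}^2}{d_{ij}^2}\ge\frac{1-o(1)}{12C^2(q_i-q_j)^2}.$$

Sort the $q_i$ and fix $k\ge1$. The gaps between entries $k$ places apart sum to at most $k$. So all but $k\sqrt C$ of them are at most $C^{-1/2}$, which leaves $n\ge(1-2\eta-o(1))C$ gaps. By Jensen's inequality, their inverse squares sum to at least $n^3/k^2$. Each gap corresponds to two ordered pairs. For every fixed $k_0$, therefore,

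$$\liminf S_f\ge(1-2\eta)^3\cdot\frac2{12}\sum_{k=1}^{k_0}\frac1{k^2}.$$

Letting $k_0\to\infty$ and $\eta\to0$ gives $\liminf S_f\ge\pi^2/36$, a contradiction. ∎

## Appendix C: Proof of Thm. 2(b,c) and of Sharpness in Thm. 1

The inequality $\alpha(\delta)\le BT$ follows from Appendix B, applied with $\varepsilon/2$. It remains to give the constructions.

Let $F$ be the distribution function of $w$, let $Q=F^{-1}$, and let $I=w\circ Q=1/Q'$. Since $w$ is even and log-concave, $I$ is concave and symmetric about $1/2$. In particular, $I(s)/s$ is nonincreasing and $c\min\{s,1-s\}\le I(s)\le K$.

Take $\theta\in[L^{-2},1/10]$. Call $k$ *inner* if the cell $((k-1)/C,k/C]$ lies in $[\theta,1-\theta]$. On an inner cell, set

$$H(s)=\tfrac1C\,\mathbf 1\big[s\ge\tfrac{k-1/2}C\big]-\big(s-\tfrac{k-1}C\big),$$

and set $H=0$ elsewhere. Then $s+H(s)$ is the distribution function obtained from the uniform law by moving each inner cell to its midpoint. The function $H$ integrates to zero on each cell. So its integral over any interval is $O(C^{-2})$.

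### C.1 Restoring the moments

**Lemma 3.** *Let $t=2\lfloor c_0\theta^{16}T\rfloor$, where $c_0$ is a sufficiently small constant. There is a $C^1$ function $E$, supported in $(-\sqrt d,\sqrt d)$, such that*

$$|E|\le\theta/C,\qquad|E'|\le\theta w,\qquad\int q\,(H\circ F-E)\,dx=0\quad\text{for all polynomials }q\text{ with }\deg q<t.$$

*Proof.* Put $a^2=\min\{t,d\}/2$, $m=\lceil a^2\rceil+1$ and $n=t+2m\le3t$. For $|x|\le a$,

$$(1-x^2/a^2)^{m-1}\le e^{-x^2}\le Kw(x).\tag{10}$$

Where $F(x)\in[\theta,1-\theta]$, we have $x^2\le2\log(1/\theta)\le a^2/2$. There, $(1-x^2/a^2)^m\ge e^{-3x^2}\ge\theta^6$ and $w(x)\ge c\theta$.

Write $x=a\cos\tau$. Define $g(\tau)=H(F(a\cos\tau))/\sin^{2m}\tau$ on $(0,\pi)$, and extend it to an odd $2\pi$-periodic function. Its primitive $\Gamma(\tau)=\int_0^\tau g$ is even and periodic. In the variable $s=F(x)$, this primitive is an integral of $H$ against the weight

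$$\Big[w(x)\,(1-x^2/a^2)^m\sqrt{a^2-x^2}\Big]^{-1}.$$

On $[\theta,1-\theta]$, the weight is at most $K/(\theta^7a)$ and is monotone on each side of $1/2$. Integration by parts gives $\|\Gamma\|_\infty\le K/(\theta^7aC^2)$.

Let $\mathcal V_n$ be the de la Vallée Poussin operator. It is convolution with an even trigonometric polynomial of degree less than $2n$. It fixes trigonometric polynomials of degree at most $n$, and its norm on $L^\infty$ is at most $3$. Put $\tilde g=\mathcal V_ng=(\mathcal V_n\Gamma)'$. Bernstein's inequality $\|p'\|_\infty\le(\deg p)\|p\|_\infty$ gives

$$\|\tilde g\|_\infty\le6n\|\Gamma\|_\infty,\qquad\|\tilde g'\|_\infty\le12n^2\|\Gamma\|_\infty.$$

Define $E(a\cos\tau)=\tilde g(\tau)\sin^{2m}\tau$, and set $E=0$ outside $[-a,a]$.

If $\deg q<t$, then $p(\tau)=q(a\cos\tau)\sin^{2m+1}\tau$ is an odd trigonometric polynomial of degree at most $n$. Hence $\int_0^\pi p\,(g-\tilde g)=0$, which is the required orthogonality.

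Differentiating $E$ and using (10), we also get

$$|E|\le\frac{K\,t/a}{\theta^7C^2},\qquad|E'|\le\frac{K\,(t/a)^2}{\theta^7C^2}\,w.$$

Finally, $t/a=\sqrt2\max\{\sqrt t,\,t/\sqrt d\}\le K\sqrt{c_0}\,\theta^8C$. Both bounds follow when $c_0$ is small. ∎

Define

$$\tilde F=F+\frac{H\circ F-E}{1+\theta}=\frac{(F+H\circ F)+(\theta F-E)}{1+\theta}.$$

Both terms in the last numerator are nondecreasing, so $\tilde F$ is a distribution function. Integration by parts and Lemma 3 show that it has the same first $t$ moments as $w$. By Lemma 2(ii), its zonal lift satisfies

$$\mathcal U(\nu)\le(K/d)^t\le d^{-t/2}.\tag{11}$$

### C.2 Bounding the directional CDNV

Let $G=\tilde F\circ Q$, let $U$ be uniform on $(0,1)$, and put $Z_k=G^{-1}((k-1+U)/C)$. Let class $k$ be the zonal lift of the law of $Q(Z_k)$. The classes then average to $\nu$. Write $m_k$ and $\varsigma_k^2$ for the mean and variance of $Q(Z_k)$.

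We have $H\le0$ on the first half of each cell and $H\ge0$ on the second half. Therefore

$$G\Big(\frac{k-3/4}C\Big)\le\frac{k-3/4+\theta}C,\qquad G\Big(\frac{k-1/4}C\Big)\ge\frac{k-1/4-\theta}C.$$

It follows that $CZ_k\in[k-\frac74,k+\frac34]$ always, and that $CZ_k\in[k-\frac34,k-\frac14]$ when $U\in[\frac38,\frac58]$. For $j>k$ we have $Z_j\ge Z_k$, and so

$$m_j-m_k\ge\frac14\Big[Q\Big(\frac{j-3/4}C\Big)-Q\Big(\frac{k-1/4}C\Big)\Big].\tag{12}$$

If $k$ is inner, the jump of $G$ at the midpoint covers $[(k-1+\frac32\theta)/C,\,(k-\frac32\theta)/C]$. So $Z_k$ equals the midpoint with probability at least $1-3\theta$.

These estimates are symmetric under reflection, so it suffices to treat $k\le(C+1)/2$. Put $h_k=1/(C\,I(k/C))$.

*Variances.* We have $I\ge c\,I(k/C)$ on $[k/(8C),3/4]$. Hence, for $k\ge2$, the variable $Q(Z_k)$ ranges over an interval of length at most $Kh_k$. For $k=1$, the variable $Z_1$ lies in $[0,2/C]$ and has density at most $2C$, while $Q(2/C)-Q(s)\le2h_1\log(2/(Cs))$. Thus

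$$\varsigma_k^2\le Kh_k^2\ \text{ for all }k,\qquad\varsigma_k^2\le K\theta h_k^2\ \text{ for inner }k.$$

*Distances.* We have $I(s)\le2I(k/C)$ for $s\le k/C$, and $I(s)\le K(sC/k)\,I(k/C)$ for $s\ge(k-\frac14)/C$. By (12),

$$|m_j-m_k|\ge c\,(k-j)\,h_k\quad(j<k),\qquad|m_j-m_k|\ge c\,k\log(j/k)\,h_k\quad(j>k).$$

Therefore

$$\sum_{j\ne k}\tilde V_{kj}\le K\,\frac{\varsigma_k^2}{h_k^2}\Big(1+\sum_{2k<j\le C}\frac1{k^2\log^2(j/k)}\Big).\tag{13}$$

For $k\le C^{1/3}$, splitting at $j=C^{2/3}$ bounds the sum over $j$ by $KC/(k^2L^2)$. For larger $k$, it is at most $KC/k^2$. There are $O(\theta C)$ non-inner classes. Averaging (13) gives

$$S_f\le K(\theta+L^{-2})\le2K\theta.$$

Choose $\theta$ to be a small constant multiple of $\delta$. This is admissible when $\delta$ is at least a large constant multiple of $L^{-2}$. Then $S_f\le\delta$, and (11) proves Thm. 2(b).

### C.3 Slabs

Now take $H=E=0$, so that $\nu=\sigma$ and the classes are slabs of equal mass. Fix $\theta$. The bound $\varsigma_k^2\le Kh_k^2$ and the estimates (12) and (13) still hold. So the non-inner classes contribute $O(\theta+L^{-2})$ to $S_f$, with a constant independent of $\theta$.

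An inner slab has width at most $K/(\theta C)$, and (12) gives $|m_j-m_k|\ge c|j-k|/C$. Hence $\tilde V_{kj}\le K\theta^{-2}(j-k)^{-2}$ for inner $k$.

For fixed $j-k$, concavity shows that $I$ varies by a factor $1+o(1)$ across the cells from $k$ to $j$. So $\tilde V_{kj}\to1/(12(j-k)^2)$, uniformly over inner $k$. Dominated convergence gives $\limsup S_f\le\pi^2/36+O(\theta)$.

Let $\theta\to0$. Together with Appendix B, this completes the proofs of Thm. 1 and Thm. 2(c). ∎

## Appendix D: Proof of Thm. 2(a)

Let $p_n$ be the orthonormal polynomials of $w$. They are rescaled Gegenbauer polynomials with parameter $\lambda=(d-2)/2$. They satisfy $xp_n=a_{n+1}p_{n+1}+a_np_{n-1}$, where

$$a_n^2=\frac{d\,n\,(n+d-3)}{(2n+d-2)(2n+d-4)}\le n.$$

### D.1 Construction

We use the following case of [12, Thm. 4]. Let $\rho$ be a probability measure on a compact interval $J$. Suppose that $\max_Jg\le M\int g\,d\rho$ for every polynomial $g$ of degree at most $t$ that is nonnegative on $J$. Then, for every integer $C>(t-1)M$, some $C$ points of $J$, not necessarily distinct, have empirical moments equal to those of $\rho$ up to degree $t$.

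Take $n=\lfloor(L-4\log L)/2\rfloor$, $t=2n$, $R^2=4n+1$ and $J=[-R,R]$. Let $\rho$ be the $(n+1)$-point Gauss quadrature rule for $w$. It is exact to degree $2n+1$, and its nodes lie in $J$ by the recurrence.

By the Markov–Lukács theorem [16, §1.21], every $g$ as above has the form $q_1^2+(R^2-x^2)q_2^2$, with $\deg q_1\le n$ and $\deg q_2<n$. The recurrence gives $\int x^2q_2^2w\le4n\int q_2^2w$. Hence $\int gw\ge\int(q_1^2+q_2^2)w$.

Expansion in Legendre polynomials gives $\max_Jq^2\le\frac{(n+1)^2}{2R}\int_Jq^2$ when $\deg q\le n$. Also, $w\ge ce^{-2n}$ on $J$. So we may take $M=Kn^{5/2}e^{2n}$, and then $(t-1)M=o(C)$.

Let the classes be the zonal lifts of the resulting $C$ points. By Lemma 2(ii), $\mathcal U\le(K/d)^{2n}$. An arbitrarily small perturbation makes the points distinct, and then $S_f=0$. Since $\mathcal U$ depends continuously on the points, $\alpha(\delta)\ge\alpha(0)\ge(1-o(1))L$.

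### D.2 Lower bound on the price

Fix $\varepsilon\in(0,1)$. Suppose that $S_f\le\delta=o(L^{-3})$ and $\mathcal U(\nu)\le d^{-(1+2\varepsilon)L}$. We derive a contradiction.

Put $n=\lceil(1+\varepsilon)L/2\rceil$ and $X_u=\langle X,u\rangle$ for unit $u$. By Lemma 2(i) and $\log d\ge L/A$, the first $2n$ moments of $X_u$ are within $e^{-cL^2}$ of those of $w$. The $2n$-th moment gives $\|\mu_i\|\le K\sqrt L$ for all $i$.

**Step 1: tails.** Let $\bar F=1-F$. We claim that, for some $\Delta=K/\sqrt L$ and all $|x|\le\sqrt{(2+\varepsilon)L}$,

$$\bar F(x+\Delta)-C^{-2}\le\Pr(X_u>x)\le\Pr(X_u\ge x)\le\bar F(x-\Delta)+C^{-2}.\tag{14}$$

Let $m_k$ and $m_k'$ be the moments of $w$ and $X_u$. The Hankel matrix $(m_{j+k})_{0\le j,k\le n}$ has least eigenvalue at least $K^{-n}$. This holds because $w\ge c$ on $[-1,1]$ and Legendre polynomials have coefficients of size $e^{O(n)}$.

Consequently, the numbers $m_k+(C^2-1)(m_k-m_k')$, $k\le2n$, have a positive definite Hankel matrix. They are therefore the moments of a probability measure. Mix that measure, with weight $C^{-2}$, into the law of $X_u$. The mixture has exactly the first $2n$ moments of $w$.

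Let $\xi_1<\dots<\xi_n$ be the zeros of $p_n$, with Gauss weights $\lambda_j$. The Chebyshev–Markov–Stieltjes inequalities [16, §3.41] state that every probability measure $\rho$ with these moments satisfies

$$\rho[\xi_{k+1},\infty)\le\sum_{j>k}\lambda_j\le\rho(\xi_k,\infty).$$

Apply this both to the mixture and to $w$. Then (14) follows, provided that every interval of length $K/\sqrt L$ in the region $x^2\le(2+\frac32\varepsilon)L$ contains a zero.

To check this, put $x=\sqrt d\cos\tau$. By [16, (4.7.11)], the function $y=p_n(x)\sin^\lambda\tau$ solves

$$y''+\Big[(n+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\tau}\Big]y=0.$$

In the stated region, the bracket is at least $2n\lambda-\lambda^2x^2/(d-x^2)\ge cdL$. Sturm's comparison theorem gives the required spacing of zeros.

**Step 2: a direction in which all classes are thin.** Set $\tilde V_{ii}=0$. The column sums $\sum_i\tilde V_{ij}$ have average at most $\delta$. So the set $H$ of indices $j$ with column sum at most $2\delta$ has at least $C/2$ elements.

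Choose $a,b\in H$ at maximal distance $D=d_{ab}$, and put $u=(\mu_b-\mu_a)/D$. Let $s_i^2$ be the variance of $X_u$ in class $i$. Writing $\mu_b-\mu_a=(\mu_b-\mu_i)-(\mu_a-\mu_i)$ gives

$$s_i^2\le2\big(\tilde V_{ia}d_{ia}^4+\tilde V_{ib}d_{ib}^4\big)/D^2.\tag{15}$$

For $i\in H$, this is at most $8\delta D^2$. By Chebyshev's inequality, $X_u$ lies within $2D$ of $\langle\mu_a,u\rangle$ with probability at least $1/4$. By (14), that probability is at most $KD+o(1)$. Hence $D\ge c$. Summing (15) over all classes now gives

$$\sum_is_i^2\le K\delta L^2=o(1/L).$$

**Step 3: the outermost class.** Put $h=L^{-1/2}$ and $x_*=\max_i\langle\mu_i,u\rangle$. Chebyshev's inequality and Step 2 give

$$\Pr(X_u\ge x_*-h)\ge\frac{1-o(1)}C,\qquad\Pr(X_u>x_*+h)=o(1/C).\tag{16}$$

Define $x_0$ by $\bar F(x_0)=1/(2C)$, so that $0\le x_0\le\sqrt{2\log(2C)}$. The first part of (16), together with (14), implies $x_*-h<x_0+\Delta$. Using (14) again,

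$$\Pr(X_u>x_*+h)\ge\bar F(x_0+2\Delta+2h)-C^{-2}.$$

On $[0,2\sqrt L]$, a shift by $O(L^{-1/2})$ changes $w$ by at most a constant factor. Also, $\bar F(2\sqrt L)\le C^{-2}$. So the right-hand side is at least $c/C$, contradicting the second part of (16).

Hence $\alpha(\delta)\le(1+2\varepsilon)L$ for all large $C$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
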